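\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Optimality of Exponential Break Tests\\
in Large Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality theorem of Gupta and
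Seo: in Gaussian regressions of growing or infinite order, the weighted average
likelihood ratio for a break at an unknown date is asymptotically equivalent to
an exponential average of standardized Wald statistics. We condition on the
regressors and compare the two integrands in $L^1$, one break date at a time.
No central limit theorem, tightness argument or truncation of the weight is
needed. Two of the original assumptions drop out, the rate conditions are
weakened, and one computation covers both the null and local alternatives that
are not contiguous to it.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof that exponential tests for a structural
break have the greatest asymptotic weighted average power when the number $p$
of regressors grows with the sample size $T$. The result is Theorem 2.3 of
Gupta and Seo \cite{GS}, from which their paper takes its title.

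The weighted average power criterion goes back to Wald \cite{Wald}. Andrews and
Ploberger \cite{AP} adapted it to parameters that are unidentified under the
null, such as a break date, and obtained exponential tests for fixed $p$ by
integrating the likelihood ratio against a Gaussian weight. Andrews, Lee and
Ploberger \cite{ALP} found finite sample optimal tests of this form for normal
regression with known variance. In high dimensions, optimal detection rates for
regression breaks are studied in \cite{Zhao,ChoLi}, and local optimality
against dense covariance alternatives in \cite{HPT}. These papers address
different questions, and we know of no argument for the present theorem other
than that of \cite{GS}.

That argument begins with functional central limit theorems for the Wald
process under the null and under local alternatives, which rest on matrix
approximations and on tightness results from \cite{GS23}. It then truncates the
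weight, approximates the likelihood ratio three times, applies the algebra of
\cite{AP}, and passes to the alternative by contiguity.

Our starting point is that both statistics are integrals over the break date.
It therefore suffices to bound the expected difference of their integrands, and
the joint behaviour of the Wald statistics at different dates never enters. At
a given date, the Wald statistic is almost the squared length of the projection
of the data on a $p$-dimensional subspace. We move each alternative slightly so
that it lies in that subspace. A single inequality bounds the cost of the move,
and it accounts at once for the infinitely many omitted coefficients, the
sampling error in the design and the estimation of the stable coefficients. The
likelihood ratio then becomes a product of one-dimensional Gaussian integrals.

The tools are classical. Fitting a Gaussian weight to the realized design, so
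that the integral is exact, is the device of \cite{ALP} and of Zellner's
$g$-prior \cite{Zellner}. The link between weights spread over many coordinates
and centered chi-squared statistics is familiar from Gaussian sequence models
\cite{IS}. Our inequality is an exponentially tilted form of the usual total
variation bound for Gaussian shifts, used for example in \cite{BL}. Our
contribution is to combine them so that the weak convergence theory is not
needed.

Section \ref{sec:opt} describes the problem, states the theorem and compares it
with the statement in \cite{GS}. Section \ref{sec:conc} concludes. The theorem
is proved in Appendix \ref{app:main}, using three short lemmas from Appendix
\ref{app:lem}. Appendix \ref{app:rest} proves a corollary and gives two
examples, none of which is used in the proof of the theorem.

\section{Optimal Testing}\label{sec:opt}

Following \cite{GS}, consider the models
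\begin{equation}\label{eq:model}
y_t=\bx_t'\gamma_0+(T\sqrt p)^{-1/2}\psi_t\,\bx_t'\bb+\sigma_0\nu_t,
\qquad \psi_t=\psi-1\{t/T\le\psi\},\qquad t=1,\dots,T.
\end{equation}
Here $\psi\in\Psi=[c_1,c_2]\subset(0,1)$, and $\nu\sim\cN(0,I_T)$ is independent
of the collection $\bX$ of infinite-dimensional regressors $\bx_t$. Triangular
arrays are allowed, and $p\to\infty$ as $T\to\infty$. Partition
$\bx_t=(x_t',w_t')'$ and $\bb=(\bb_1',\bb_2')'$ after the first $p$ coordinates,
and put $M=Ex_tx_t'$, which as in \cite{GS} does not depend on $t$. We write
$\|\cdot\|$ for the Euclidean and spectral norms.

The weight for $\psi$ is any probability measure $J$ on $\Psi$. Given $\psi$,
the weight for $\bb$ is any distribution $Q_\psi$ under which
\begin{equation}\label{eq:weight}
\bb_1\sim\cN\Big(0,\frac{c\,\sigma_0^2}{\psi(1-\psi)}M^{-1}\Big),
\qquad \|\bb_2\|\le\beta_T,
\end{equation}
where $c>0$ is fixed and $\beta_T\to0$. The two blocks may be dependent. Let
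$z_t=(y_t-\bx_t'\gamma_0)/\sigma_0$ and $f_m(z)=\exp(m'z-\|m\|^2/2)$ for
$m\in\mathbb R^T$. The weighted average likelihood ratio is
\begin{equation}\label{eq:LR}
LR_T=\int_\Psi L(\psi)\,dJ(\psi),\qquad
L(\psi)=\int f_m(z)\,dQ_\psi(\bb),\qquad
m_t=\frac{\psi_t\,\bx_t'\bb}{\sigma_0(T\sqrt p)^{1/2}}.
\end{equation}

The null $H_0$ is $\bb=0$. Under the mixture alternative $H_A$, the pair
$(\psi,\bb)$ is drawn from the weights independently of $(\bX,\nu)$. Thus $LR_T$
is the density of $H_A$ with respect to $H_0$, and power under $H_A$ is weighted
average power. Under the local alternative $H_\ell$ of \cite{GS}, the
coefficient on $x_t$ jumps at a fraction $\psi_0\in\Psi$ of the sample by
\[
\kappa_{2\ell}=(2p)^{1/4}T^{-1/2}\varrho,\qquad \|\varrho\|=1.
\]
More generally, we call a sequence of models \emph{local} if
\begin{equation}\label{eq:local}
z=\theta+\nu,\qquad (\bX,\theta)\text{ is independent of }\nu,\qquad
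\|\theta\|^2=O_p(\sqrt p).
\end{equation}

\subsection{The Wald Process in Growing Dimension}

Let $x_t(\psi)=(x_t',x_t'1\{t/T>\psi\})'$, and let $\hat\kappa_2(\psi)$ be the
last $p$ coefficients in the least squares regression of $y_t$ on $x_t(\psi)$.
Put $\hat P(\psi)=T^{-1}\sum_tx_t(\psi)x_t(\psi)'$ and $S=(0:I_p)$. For a
symmetric estimator $\hat\Xi(\psi)$ of the score variance, such as the
Eicker--White estimator, define
\[
W_T(\psi)=T\hat\kappa_2(\psi)'
\big\{S\hat P(\psi)^{-1}\hat\Xi(\psi)\hat P(\psi)^{-1}S'\big\}^{-1}
\hat\kappa_2(\psi),\qquad
\cZ_T(\psi)=\frac{W_T(\psi)-p}{\sqrt{2p}},
\]
with $W_T(\psi)=0$ if an inverse does not exist.

\begin{assumption}\label{a:approx}
For some $\gamma_T\in\mathbb R^p$, the approximation errors
$r_t=\bx_t'\gamma_0-x_t'\gamma_T$ satisfy $\sum_tr_t^2=o_p(1)$.
\end{assumption}

\begin{assumption}\label{a:design}
There are non-random symmetric $p\times p$ matrices $P$, with $\|P\|=O(1)$ and
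all eigenvalues at least $\mu_T>0$, such that
\[
\sup_{u\in\Psi\cup\{1\}}\Big\|\frac1T\sum_{t\le Tu}x_tx_t'-uP\Big\|
+\sup_{\psi\in\Psi}\big\|\hat\Xi(\psi)-\sigma_0^2P(\psi)\big\|
=o_p\Big(\frac{\mu_T}{\sqrt p}\Big),
\]
where
$P(\psi)=\left(\begin{smallmatrix}1&1-\psi\\1-\psi&1-\psi\end{smallmatrix}\right)
\otimes P$.
\end{assumption}

\begin{assumption}\label{a:mom}
The quantities $\|M^{-1}\|$, $\max_{t,i}Ex_{ti}^4$ and
$\max_t\sup_{\|a\|=1}E\exp\{(w_t'a)^2\}$ are bounded.
\end{assumption}

The condition on $\hat\Xi$ refers, as in \cite{GS}, to the hypothesis in force,
except that for conclusions about $H_A$ we impose it under $H_0$.

These conditions follow from those of \cite{GS}. Assumption \ref{a:approx}
follows from their Assumption 2 by Markov's inequality, and is trivial under
their normalization $\gamma_0=0$. Assumption \ref{a:mom} is part of their
Assumptions 3(i) and 6. Since the error variance is constant, their Assumption
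3(ii) gives $\|\Xi-\sigma_0^2P\|=O(\tau_p)$, in their notation. The left side in
Assumption \ref{a:design} is therefore $O_p(\tau_p+\zeta_p)$, and they require
$\sqrt p\,(\mu_T^{-5}\tau_p+\mu_T^{-4}\zeta_p)\to0$ with $\mu_T$ bounded. We do
not use their Assumptions 4 and 5 on higher-order dependence, and we have
relaxed their $\sqrt p\,\beta_T\to0$ to $\beta_T\to0$. Finally, under $H_\ell$
we have $|\theta_t|\le|x_t'\kappa_{2\ell}|/\sigma_0$, so $H_\ell$ satisfies
\eqref{eq:local} by Assumption \ref{a:design}.

\subsection{Asymptotic Optimality}

The test of \cite{GS} rejects for large values of
\[
Exp\cZ_T=\frac{\sqrt2}{c}\log\int_\Psi
\exp\Big(\frac{c}{\sqrt2}\cZ_T(\psi)\Big)dJ(\psi),
\]
or equivalently for large values of
\[
\cE_T=\exp\Big(\frac{c}{\sqrt2}Exp\cZ_T-\frac{c^2}4\Big)
=\int_\Psi F(\psi)\,dJ(\psi),\qquad
F(\psi)=\exp\Big(\frac{c}{\sqrt2}\cZ_T(\psi)-\frac{c^2}4\Big).
\]

\begin{theorem}\label{thm:main}
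Let Assumptions \ref{a:approx}--\ref{a:mom} hold. Then
\begin{equation}\label{eq:main}
LR_T=\cE_T+o_p(1)
\end{equation}
\textup{(i)} under $H_0$ and under $H_A$, and \textup{(ii)} under every local
sequence, in particular under $H_\ell$, when $P=M$ or, more generally,
$\|P-M\|\to0$.
\end{theorem}

Writing $E_0$ and $E_A$ for expectations under $H_0$ and $H_A$, we obtain the
optimality property itself.

\begin{corollary}\label{cor:opt}
Let Assumptions \ref{a:approx}--\ref{a:mom} hold, and let
$\phi_T^*=1\{Exp\cZ_T>k_T\}$ for a bounded non-random sequence $k_T$. Every
sequence of tests with $E_0\phi_T\le E_0\phi_T^*+o(1)$ satisfies
$E_A\phi_T\le E_A\phi_T^*+o(1)$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:main} differs from the printed Theorem 2.3 of \cite{GS} in two
necessary ways. First, the display there has $e^{-c^2/4}Exp\cZ_T$ in place of
$\cE_T$. This is a misprint: if $J$ is a point mass then $Exp\cZ_T$ is
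asymptotically standard normal under $H_0$, whereas $LR_T>0$. Their proof is
directed at \eqref{eq:main}. Second, their proof uses $M$ in the role of $P$
without comment, and on that reading the condition in (ii) is automatic. If $P$
is left unrelated to $M$, part (i) still holds, but Example \ref{ex:PM} shows
that \eqref{eq:main} can fail under $H_\ell$.
\end{remark}

\begin{remark}
Contiguity gives \eqref{eq:main} under $H_A$ but cannot give it under $H_\ell$.
There $\|\theta\|^2$ has exact order $\sqrt p$ when $P=M$, so a test that knows
$\varrho$ and $\psi_0$ separates $H_\ell$ from $H_0$ with vanishing errors. This
is why we carry $\theta$ through the proof.
\end{remark}

\begin{remark}
We do not reprove the non-Gaussian limit theory of \cite{GS}. Their Section 3
has its own main result, Theorem 3.2, which asserts a nondegenerate limit after
the bias-corrected Wald process is divided by a random scale
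$\hat\omega^{1/2}$. That assertion needs to be modified, because Example
\ref{ex:scale} shows that $\hat\omega$ can diverge even for i.i.d.\ Gaussian
data. The optimality theorem does not involve $\hat\omega$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have derived the optimality of exponential break tests in large linear models
from least squares geometry and two Gaussian expectations. The serial dependence
of the regressors matters only through the convergence of sample second moments.
Weak convergence of the Wald process remains useful for finding critical values,
but the optimality of the test does not depend on it.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We treat $H_0$, where $\theta=0$, together with case (ii), and return to $H_A$
at the end. Rescale so that $\sigma_0=1$, and put $\eps=c/\sqrt p$ and
$v=\psi(1-\psi)$. We suppress the argument $\psi$. All bounds are uniform in
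$\psi\in\Psi$ and hold for large $T$, and $C$ denotes a constant free of $T$ and
$\psi$.

Choose $\Gamma$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ such that
$\Gamma'P\Gamma=I$, $\Gamma\Lambda\Gamma'=M^{-1}$ and
\begin{equation}\label{eq:lambda}
0<\lambda_i\le C,\qquad \frac1p\sum_i|\lambda_i-1|\to0,\qquad
\max_i|\lambda_i-1|\le C\|P-M\|.
\end{equation}
If $P=M$, take $\Gamma=M^{-1/2}$ and $\Lambda=I$. Otherwise use Lemma
\ref{lem:PM}.

\medskip\noindent\emph{Step 1: the Wald statistic as a projection.}
Let $X$ have rows $x_t'$, and set
\[
N=I-X(X'X)^{-1}X',\quad D=\diag(\psi_t),\quad
B=(Tv)^{-1/2}DX\Gamma,\quad U=NB(B'NB)^{-1/2}.
\]
As $\|\Gamma\|^2\le1/\mu_T$, Assumption \ref{a:design} gives
$G_u:=T^{-1}\sum_{t\le Tu}\Gamma'x_tx_t'\Gamma=uI+o_p(p^{-1/2})$. Hence
\begin{align*}
B'B&=v^{-1}\{(1-\psi)^2G_\psi+\psi^2(G_1-G_\psi)\}=I+o_p(p^{-1/2}),\\
B'(I-N)B&=v^{-1}(\psi G_1-G_\psi)G_1^{-1}(\psi G_1-G_\psi)=o_p(p^{-1}).
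\end{align*}
So with probability tending to one $U$ is defined for all $\psi$, and
\begin{equation}\label{eq:U}
U'U=I,\qquad U'X=0,\qquad \|U-B\|=o_p(p^{-1/2}).
\end{equation}

The matrix with rows $x_t'1\{t/T>\psi\}$ is $X_*=DX+(1-\psi)X$, so $NX_*$ and
$U$ have the same column space. The partitioned regression formulas
$\hat\kappa_2=(X_*'NX_*)^{-1}X_*'Ny$ and $S\hat P^{-1}S'=T(X_*'NX_*)^{-1}$ show
that $W_T$ would equal $\|U'y\|^2$ if $\hat\Xi$ were $\hat P$. The eigenvalues
of $P(\psi)$ are at least $v\mu_T/2$, so Assumption \ref{a:design} places
$\hat\Xi$ between $\{1\pm o_p(p^{-1/2})\}\hat P$ in the semidefinite order.
Since $W_T$ is decreasing in $\hat\Xi$ in that order, and $y=X\gamma_T+r+z$,
\begin{equation}\label{eq:W}
W_T=\{1+o_p(p^{-1/2})\}\,\|s+U'r\|^2,\qquad s:=U'z.
\end{equation}
Given $(\bX,\theta)$, the vector $s$ is exactly $\cN(U'\theta,I_p)$.

Fix $K$, and let $\delta=\delta_T>\beta_T$ tend to zero. Let $\Omega$ be the
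event, determined by $(\bX,\theta)$, that $\|\theta\|^2\le K\sqrt p$ and
$\|U-B\|\le\delta/\sqrt p$ for all $\psi$. Let $\Omega'\subset\Omega$ be the
event that, in addition, $\|r\|\le\delta$ and the $o_p$ term in \eqref{eq:W} is
at most $\delta/\sqrt p$ in absolute value for all $\psi$. If $\delta\to0$
slowly enough, then $\liminf\Pr(\Omega')\to1$ as $K\to\infty$. By Fubini's
theorem and Markov's inequality, it thus suffices to show that for each $K$
\begin{equation}\label{eq:goal}
\sup_{\psi\in\Psi}E\big[1_{\Omega'}|L-F|\big]\to0.
\end{equation}
From now on $C$ may depend on $K$. We will twice use the bound
$e^{\delta x}-1\le\delta e^x$, valid for $x\ge0$ and $\delta\le1$.

\medskip\noindent\emph{Step 2: moving the alternatives into the range of $U$.}
Draw $\bb$ from $Q_\psi$ independently of everything else. Then
$\bb_1=(c/v)^{1/2}\Gamma g$ with $g\sim\cN(0,\Lambda)$, and the vector $m$ in
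\eqref{eq:LR} is
\[
m=\sqrt\eps\,Bg+h,\qquad h_t=(T\sqrt p)^{-1/2}\psi_tw_t'\bb_2.
\]
Replace it by $n=\sqrt\eps\,Ug$, and put $\tilde L=\int f_n(z)\,dQ_\psi$. On
$\Omega$,
\[
\|m-n\|\le C\delta p^{-1/4}R,\qquad
R^2:=\frac{\|g\|^2}{p}+\frac1T\sum_t\Big(\frac{w_t'\bb_2}{\delta}\Big)^2.
\]
Condition on $\bb$ and apply Jensen's inequality to the average over $t$. Since
$\|\bb_2\|\le\delta$, Assumption \ref{a:mom} yields
$Ee^{R^2}\le C\prod_i(1-2\lambda_i/p)^{-1/2}\le C$. On $\Omega$ we also have
$1+\|\theta\|\le Cp^{1/4}$ and
$E[e^{2\theta'n}\mid\bX,\theta]=\exp(2\eps\,\theta'U\Lambda U'\theta)\le C$.
Integrating out $\nu$ with Lemma \ref{lem:shift} and then using the
Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:one}
E\big[1_\Omega|L-\tilde L|\big]
\le E\big[1_\Omega e^{\theta'n}(e^{C\delta R}-1)\big]
\le\delta E\big[1_\Omega e^{\theta'n}e^{CR}\big]\le C\delta.
\end{equation}

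\medskip\noindent\emph{Step 3: a common approximation to $\tilde L$ and $F$.}
Put $\xi=(\|s\|^2-p)/\sqrt p$ and $V=c\xi/2-c^2/4$. Lemma \ref{lem:chi} with all
coefficients equal to $\pm k/\sqrt p$ gives
\begin{equation}\label{eq:xi}
E\big[1_\Omega e^{k|\xi|}\big]=O(1)\quad\text{for every fixed }k>0.
\end{equation}
Because $U'U=I$, the integral $\tilde L$ factorizes:
\[
\tilde L=\int\prod_ie^{\sqrt\eps\,g_is_i-\eps g_i^2/2}\,dQ_\psi
=\prod_i(1+\eps\lambda_i)^{-1/2}
\exp\Big\{\frac{\eps\lambda_is_i^2}{2(1+\eps\lambda_i)}\Big\}=:e^{V+\Delta}.
\]
The expansion $x/(1+x)-\log(1+x)=-x^2/2+O(x^3)$ shows that
\begin{equation}\label{eq:Delta}
\Delta=\sum_ia_i(s_i^2-1)+d_T,\qquad
a_i=\frac\eps2\Big(\frac{\lambda_i}{1+\eps\lambda_i}-1\Big),
\end{equation}
where $d_T=(c^2/4)(1-p^{-1}\sum_i\lambda_i^2)+O(\eps)$ is non-random and
$|a_i|\le\eps|\lambda_i-1|+C\eps^2$. By \eqref{eq:lambda}, $d_T\to0$ and
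$\sum_ia_i^2\to0$. Moreover $\|\theta\|^2\max_i|a_i|\to0$ uniformly on $\Omega$,
because either $\theta=0$ or $\|P-M\|\to0$. By Lemma \ref{lem:chi}, the
conditional means of $e^\Delta$ and $e^{2\Delta}$ given $(\bX,\theta)$ tend to
one uniformly on $\Omega$, so $E[1_\Omega(e^\Delta-1)^2]\to0$. With
\eqref{eq:xi} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:two}
E\big[1_\Omega|\tilde L-e^V|\big]\to0.
\end{equation}

Next, $\|s\|^2\le p(1+|\xi|)$, so on $\Omega'$
\[
\big|W_T-\|s\|^2\big|
\le\delta p^{-1/2}(\|s\|+\delta)^2+2\delta\|s\|+\delta^2
\le C\delta\sqrt p\,(1+|\xi|).
\]
This says that $|\log F-V|\le C\delta(1+|\xi|)$, and \eqref{eq:xi} gives
\begin{equation}\label{eq:three}
E\big[1_{\Omega'}|F-e^V|\big]
\le\delta E\big[1_\Omega e^{V+C(1+|\xi|)}\big]\le C\delta.
\end{equation}
Adding \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} proves
\eqref{eq:goal}, and hence \eqref{eq:main} under $H_0$ and in case (ii).

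\medskip
It remains to treat $H_A$. Under $H_0$ the event $\Omega$ depends only on $\bX$
and $E_0[LR_T\mid\bX]=1$, so $E_0[1_{\Omega^c}LR_T]=\Pr(\Omega^c)\to0$. By
\eqref{eq:one} and \eqref{eq:two}, $LR_T$ is therefore within $o(1)$ in $L^1$ of
$1_\Omega\int e^V dJ$, which is bounded in $L^2$ by \eqref{eq:xi}. Thus $LR_T$
is uniformly integrable under $H_0$. Consequently, events $A_T$ whose null
probabilities vanish have probabilities $E_0[1_{A_T}LR_T]\to0$ under $H_A$, and
\eqref{eq:main} carries over to $H_A$. \qed

\section{Proofs of remaining results}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
With $k=\exp(ck_T/\sqrt2-c^2/4)$ we have $(\phi_T-\phi_T^*)(\cE_T-k)\le0$, so
\[
(\phi_T-\phi_T^*)(LR_T-k)\le\min\{|LR_T-\cE_T|,\;LR_T+k\}.
\]
Under $H_0$ the right side is $o_p(1)$, and it is uniformly integrable by the
last paragraph of Appendix \ref{app:main}. Taking expectations gives
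$E_A(\phi_T-\phi_T^*)\le kE_0(\phi_T-\phi_T^*)+o(1)$.
\end{proof}

\begin{example}[Under $H_\ell$, some link between $P$ and $M$ is needed]
\label{ex:PM}
Let $p=\lfloor T^{1/10}\rfloor$, $q=\log p$ and
$\varrho=p^{-1/2}(1,\dots,1)'$. Draw one matrix $H$ for the whole sample, equal
to $I+q\varrho\varrho'$ with probability $1/q$ and to $I$ otherwise. Given $H$,
let the $x_t$ be i.i.d.\ $\cN(0,H)$, so that $M=I+\varrho\varrho'$. Take
$w_t=0$, $\gamma_0=0$, $\sigma_0=1$ and $\hat\Xi=\hat P$.

We check the six assumptions of \cite{GS}, in their notation. Assumptions 1, 2
and 6 are immediate. Since $\Pr(H=I)\to1$ and $H_{ii}\le2$, Assumption 3 holds
with $P=\Xi=I$, $\mu_T=1/2$ and $\tau_p=\zeta_p=p/\sqrt T$, by Doob's
inequality. For Assumption 4, include $H$ in the filtration. Then $\Phi_t=H$ and
$\|x_t\nu_t\|^4$ has conditional mean $O(p^2)$, so we may take $\varphi=1/4$ and
$\lambda=1/2$. Further, $\tr(\Phi_t\Theta_t)$ is distributed as a $\chi^2_{t-1}$
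variable times an independent $e'H^2e$, with $e\sim\cN(0,I_p)$ independent of
$H$. Its mean is $(t-1)\{p+O(q)\}$, which gives $\omega=1$, and its variance is
$o(T^2p^2)$, which gives the covariance condition. For Assumption 5, the
$x_t\nu_t$ are stationary and uncorrelated, and their fourth cumulants are
bounded and vanish unless the dates coincide in pairs.

Now let $H_\ell$ hold in direction $\varrho$, and let $J$ be the point mass at
$\psi_0$. In Appendix \ref{app:main} take $\Gamma$ orthogonal with first column
$\varrho$, so that $\Lambda=\diag(1/2,1,\dots,1)$. By \eqref{eq:U},
$s_1^2=v\sqrt{2p}\,\{1+o_p(1)\}$, and \eqref{eq:Delta} gives
\[
\Delta=(a_1-a_2)(s_1^2-1)+a_2\sqrt p\,\xi+d_T=-\sqrt2\,cv/4+o_p(1).
\]
The bounds \eqref{eq:one}, \eqref{eq:xi} and \eqref{eq:three} did not use
$\|P-M\|\to0$. Hence $LR_T=e^{V+\Delta}+o_p(1)$ and $\cE_T=e^V+o_p(1)$ with
$V=O_p(1)$, and \eqref{eq:main} fails.
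\end{example}

\begin{example}[The random scale in Section 3 of \cite{GS} can diverge]
\label{ex:scale}
Let the $x_t$ be i.i.d.\ $\cN(0,I_p)$ and $y_t=\nu_t$. Let $\hat\nu_t$ be the
least squares residuals at a possibly estimated $\hat\psi\in\Psi$, let $\hat\Xi$
be the Eicker--White or homoskedastic estimate of $Ex_tx_t'\nu_t^2$, and put
$e_t=\hat\Xi^{-1/2}x_t\hat\nu_t$. Define
$\ell_t=(Tp)^{-1/2}e_t'\sum_{j<t}e_j$ and
$\bar\ell_t=\ell_t-T^{-1}\sum_{j=2}^T\ell_j$. For the Bartlett kernel with
bandwidth $T$, the scale is
\[
\hat\omega=\frac2{T^2}\sum_{j,t=2}^T(T-|t-j|)\bar\ell_j\bar\ell_t
\ge\frac2{T^2}\sum_{k=2}^T\Big(\sum_{t=2}^k\bar\ell_t\Big)^2.
\]
The inequality holds because $T-|t-j|$ counts the blocks of $T$ consecutive
integers that contain both $j$ and $t$. The normal equations give
$\sum_te_t=0$, so
\[
2\sqrt{Tp}\sum_{t=2}^k\bar\ell_t
=\Big\|\sum_{t\le k}e_t\Big\|^2-\sum_{t\le k}\|e_t\|^2
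+\frac{k-1}T\sum_{t\le T}\|e_t\|^2.
\]
Put $Y_k=\sum_{t\le k}x_t\nu_t$ and $\hat k=\lfloor T\hat\psi\rfloor$. For fixed
$p$ the fitted coefficients are $O_p(T^{-1/2})$. The law of large numbers then
shows, uniformly in $k\le c_1T$, that the last two terms sum to $o_p(T)$ and
that $\sum_{t\le k}e_t=Y_k-(k/\hat k)Y_{\hat k}+o_p(\sqrt T)$. By a diagonal
argument both statements persist if $p\to\infty$ slowly enough. The martingale
$\|Y_k\|^2-kp$ has terminal variance $O(T^2p+Tp^2)$, so it is uniformly
$o_p(Tp)$. Therefore
$\|\sum_{t\le k}e_t\|\ge\sqrt{Tp}\,\{\sqrt u-u/\sqrt{c_1}-o_p(1)\}$ for
$u=k/T\le c_1$, and
\[
\frac{\hat\omega}{p}\ge
\frac12\int_0^{c_1}\big(\sqrt u-u/\sqrt{c_1}\big)^4du-o_p(1).
\]
Any process that is uniformly $O_p(1)$ thus tends to zero when divided by
$\hat\omega^{1/2}$. By Theorem 2.1 and (3.4) of \cite{GS}, this applies to the
bias-corrected process in their Theorem 3.2.
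\end{example}

\section{Lemmas}\label{app:lem}

\begin{lemma}\label{lem:shift}
If $z\sim\cN(\theta,I_T)$ and $m,n\in\mathbb R^T$, then
\[
E|f_m(z)-f_n(z)|\le e^{\theta'n}\big\{e^{(1+\|\theta\|)\|m-n\|}-1\big\}.
\]
\end{lemma}

\begin{proof}
Put $d=m-n$ and $\nu=z-\theta$. We have $f_m(z)=f_n(z)f_d(z-n)$, and $f_n$ times
the $\cN(\theta,I)$ density is $e^{\theta'n}$ times the $\cN(\theta+n,I)$
density. So the left side equals
\[
e^{\theta'n}E|f_d(z)-1|=e^{\theta'n}E|e^{\theta'd}f_d(\nu)-1|
\le e^{\theta'n}\big\{|e^{\theta'd}-1|+E|f_d(\nu)-1|\big\}.
\]
The last expectation is the $L^1$ distance between $\cN(d,I)$ and $\cN(0,I)$,
namely $2\Pr(|\nu_1|\le\|d\|/2)\le\|d\|$. Now use $e^a-1+b\le e^{a+b}-1$ with
$a=\|\theta\|\|d\|$ and $b=\|d\|$.
\end{proof}

\begin{lemma}\label{lem:chi}
If $s\sim\cN(\vartheta,I_p)$ and $\max_i|a_i|\le1/4$, then
\[
\Big|\log E\exp\sum_ia_i(s_i^2-1)\Big|
\le2\sum_ia_i^2+2\|\vartheta\|^2\max_i|a_i|.
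\]
\end{lemma}

\begin{proof}
The logarithm equals
$\sum_i\{-a_i-\tfrac12\log(1-2a_i)+a_i\vartheta_i^2/(1-2a_i)\}$, and
$0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$.
\end{proof}

The last lemma is needed only when $P\ne M$.

\begin{lemma}\label{lem:PM}
Under Assumptions \ref{a:design} and \ref{a:mom}, there are a matrix $\Gamma$
and a diagonal matrix $\Lambda$ that satisfy $\Gamma'P\Gamma=I$,
$\Gamma\Lambda\Gamma'=M^{-1}$ and \eqref{eq:lambda}.
\end{lemma}

\begin{proof}
Write $P^{1/2}M^{-1}P^{1/2}=O\Lambda O'$ with $O$ orthogonal, and take
$\Gamma=P^{-1/2}O$. Then $0<\lambda_i\le\|P\|\|M^{-1}\|$, and the numbers
$\lambda_i-1$ are the eigenvalues of $M^{-1/2}(P-M)M^{-1/2}$. This gives the
first and third claims in \eqref{eq:lambda}. For the second, let $A=X'X/T$ and
let $\|\cdot\|_1$ be the trace norm. Since $EA=M$,
\[
\sum_i|\lambda_i-1|\le\|M^{-1}\|\,\|M-P\|_1\le CE\|A-P\|_1.
\]
The variable $p^{-1}\|A-P\|_1$ is at most $\|A-P\|=o_p(1)$. It is also at most
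$\|P\|+p^{-1}\tr A$, which is bounded in $L^2$ because $Ex_{ti}^4\le C$. Its
mean therefore tends to zero.
\end{proof}

\end{document}
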